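# Hearsay and the Road Not Taken: How Rare Can Conversation Make Pernicious Cascades?

Claude

*Autonomous unpublished manuscript*

Individuals with boundedly informative signals choose in sequence among finitely many projects, each with finitely many possible qualities. They see all past choices and their noisy payoffs, and they converse in any way that lets each decision draw on at most $k$ private signals. We show that, barring ties and a dominant project, society settles forever on an inferior project with probability at least $\exp(-CM^k)$. Here $M$ bounds the likelihood ratio of one signal, and $C$ depends neither on $k$ nor on the pattern of conversation. In a class of two-project models, designed one-bit messages attain this bound up to the value of $C$. When signals identify the state and are passed on verbatim along a fixed network, wrong herds disappear if and only if the number of signals that individuals hear is unbounded.

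> Yet knowing how way leads on to way,
> I doubted if I should ever come back.
>
> —Robert Frost, "The Road Not Taken"

## 1 Introduction

Rational individuals who watch one another can all end up making the same mistake (Banerjee (1992); Bikhchandani, Hirshleifer and Welch (1992)). Cao and Hirshleifer (2002), later published as Cao, Han and Hirshleifer (2011), ask whether talking prevents this. Their main result, Proposition 1, is that when past payoffs are reported, cascades still form with probability one and wrong cascades can still last forever. Their Proposition 3 adds that hearing the immediate predecessor's signal does not restore efficiency. (Our numbering follows the 2002 version.)

These results concern particular patterns of conversation, and they do not say how likely a lasting mistake is. People may consult distant predecessors, choose informants in light of what they have already heard, or receive summaries from unnamed sources. Could a favorable arrangement of this kind remove wrong cascades, or at least make them as rare as desired?

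We show that with bounded signals and noisy payoffs it can do neither, so long as at most $k$ private signals lie behind each decision. The probability of a permanent wrong herd is at least $\exp(-CM^k)$, uniformly over all such arrangements and all equilibria. The two results just described correspond to $k=1$ and to one network with $k=2$.

The doubly exponential form of the bound cannot be improved. With two independent projects, one of which has two possible qualities and starts out sufficiently unpromising, we construct conversations that reduce the probability to $\exp(-cM^k)$. This requires informative signals that are independent across projects, and boundedly informative payoffs. It covers every payoff configuration of Cao and Hirshleifer's main model in which payoffs are noisy and neither project dominates.

A previous literature gives conditions for wrong herds when only actions are seen and private information is conditionally independent across individuals (Smith and Sørensen (2000); Kartik, Lee, Liu and Rappoport (2024); Chen (2026)). Another studies observed payoffs without private signals (Rothschild (1974); Banihashem, Hajiaghayi, Shin and Slivkins (2023); Slivkins, Xu and Zuo (2025)). The last two papers bound the probability of failure from below, and the pair of states we compare is an instance of the "decoy" of Slivkins, Xu and Zuo. Neither line of work covers conversation, which makes different individuals' information overlap.

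On conversation itself, Bikhchandani, Hirshleifer, Tamuz and Welch (2024) revisit the immediate-predecessor model and liken it to having several signals of one's own. Our construction shows the limits of that analogy: a message based on $k$ signals can, in equilibrium, have a likelihood ratio far above $M^k$. Schoenebeck, Su and Subramanian (2018) obtain complete learning from one-bit answers relayed along ever longer chains. Our result complements theirs by locating the barrier in the number of signals behind a message, whatever its length.

Section 2 gives definitions and an example. Section 3 presents the model and the main result, and Section 4 the matching construction. Section 5 treats unobserved payoffs and verbatim communication. Section 6 concludes. Proofs are in the Appendix.

## 2 Conversation and Cascades: Definitions and an Illustrative Example

Individuals $i=1,2,\ldots$ choose projects $a_i$ in turn. Individual $i$ sees the *public history* of earlier choices and payoff signals, his own private signal $\sigma_i$, and a private message $m_i$.

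Let $\xi$ be a random element independent of the state, the private signals and the payoffs. It records who meets whom, noise in transmission, and any coins used to break ties. Individuals need not observe it.

**Definition:** A *conversation structure* specifies each $m_i$ as a measurable function of the public history, $\xi$, and $\sigma_1,\ldots,\sigma_i$. It has **reach** $k$ if, for every $i$, every public history and every value of $\xi$, the pair $(\sigma_i,m_i)$ can be computed by reading at most $k$ private signals one after another. Which signal is read next may depend on the values already read.

Messages may be of any length, and one signal may enter infinitely many messages. If a message repeats an earlier one, the signals behind the earlier message count toward $k$.

**Definition:** There is a **herd** on a project if all but finitely many individuals choose it. The herd is *wrong* if that project is not the best. Individual $i$ is in a **cascade** if, with $\xi$, past payoffs and his predecessors' signals held fixed, his choice is the same for every value of $\sigma_i$. The outcome is **long-run efficient** if with probability one there is a herd on the best project.

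To see the difficulty, let there be projects $Y$ and $Z$, and let $Y$ be in state $u$ or $d$. Signals are high or low. A signal is high with probability $p\in(1/2,1)$ in state $u$ and $1-p$ in state $d$, so its likelihood ratio is at most $M=p/(1-p)$.

Suppose each individual after the first hears his predecessor's signal and mechanically chooses $Y$ exactly when it agrees with his own. Then any one past signal, together with the public history, reveals all the others. Although the reach is two, the informativeness of a message is unbounded.

To see where the rate comes from, suppose instead that each individual examines a separate block of $k$ signals and raises an alarm only if all are high. After about $(1-p)^{-k}$ blocks, the probability of no alarm is about $1/e$ in state $d$ and about $\exp(-M^k)$ in state $u$. A long silence can thus be extraordinarily strong evidence.

Neither behavior need be rational. We show that no equilibrium improves on the order of magnitude in the second calculation, and that some equilibria achieve it.

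## 3 A Model with Noisy Payoffs and General Conversation

### 3.1 The Economic Setting

There are finitely many projects. Project $n$ has a state $\theta_n$ in a finite set $\Theta_n$ and mean payoff $v_n=v_n(\theta_n)$. The state $\omega=(\theta_n)_n$ has a prior $\mu$ with full support on $\prod_n\Theta_n$; correlation is allowed.

Each adoption of $n$ produces a public payoff signal with law $G_n(\cdot\mid\theta_n)$. This may be the payoff itself or a noisy report of it. Each private signal has law $F_\omega$. Given $\omega$, all private signals and payoff signals are independent.

In an equilibrium, each individual chooses a project that maximizes the conditional expectation of $v_n$ given his information. The conversation structure and the strategies are common knowledge. A tie-breaking coin is treated as part of its owner's message. We write $\Pr_\omega$ for probability given $\omega$.

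**Assumption 1: No ties and no dominant project.** The numbers $v_n(\theta_n)$ are all distinct, and no project is best in every state.

**Assumption 2: Informative but noisy payoffs.** For each $n$, the laws $G_n(\cdot\mid\theta_n)$ are distinct and mutually absolutely continuous.

**Assumption 3: Bounded signals.** The laws $F_\omega$ are mutually absolutely continuous, with bounded likelihood ratios.

Let $\omega_0$ be the state in which every project has its lowest mean, and let $Z$ be the best project there. By Assumption 1 there is a state $\omega_1$ in which $Z$ still has its lowest mean but is not best. Fix any such $\omega_1$ and put

$$L=\frac{dF_{\omega_1}}{dF_{\omega_0}},\qquad M=\operatorname{ess\,sup}L,\qquad \eta=\operatorname{ess\,inf}L>0 .$$

### 3.2 Implications

**Proposition 1** *Under Assumptions 1–3 there are finite constants $r$ and $C$, depending only on $\mu,v,G$ and $F$, such that for every $k\ge1$, every conversation structure of reach $k$, and every equilibrium:*

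*(i) A herd forms with probability one. If private signals take finitely many values, then with probability one all but finitely many individuals are in a cascade.*

*(ii) In state $\omega_1$, where $Z$ is inferior,*

$$\Pr\nolimits_{\omega_1}(\text{all but at most } r \text{ individuals choose } Z)\ \ge\ \exp(-CM^k).$$

*(iii) After almost every finite public history, a herd on $Z$ has positive conditional probability. In particular, no run on another project is certain to last.*

Part (ii) is the main claim, and its proof has two steps. First, rational individuals in state $\omega_0$ cannot be induced to leave $Z$ very often, because the payoffs of the other projects expose them. This holds however people converse.

Second, behavior with few switches cannot separate two states too sharply. Start with signals drawn in $\omega_0$, and replace some at random so that they look as if drawn in $\omega_1$. The choices change only if a replacement disturbs an existing switch or creates a new one. An existing switch rests on at most $k$ signals. The ways of creating a new one have total probability weight at most of order $M^k$, no matter how many individuals there are. The chance of avoiding all of them is then at least $\exp(-CM^k)$.

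## 4 Conversation Can Make Wrong Herds Doubly Exponentially Rare

Suppose now that there are two projects, $Z$ and $Y$, and that $\Theta_Y=\{d,u\}$. Let $z_0$ be the lowest mean of $Z$, so that $v_Y(d)<z_0<v_Y(u)$.

**Assumption 4: Independent projects.** The states $\theta_Y$ and $\theta_Z$ are independent. Each private signal has two conditionally independent components, one with a law depending only on $\theta_Y$ and one with a law depending only on $\theta_Z$. The first is informative. The payoff signals of $Y$ have bounded likelihood ratios.

Thus $L$ is the likelihood ratio of $u$ to $d$ for one signal about $Y$, and $M>1$. Let $\ell_0$ be the prior odds of $u$ against $d$, and set

$$t(z)=\frac{z-v_Y(d)}{v_Y(u)-z},\qquad \ell_-=\frac{t(z_0)}{M}.$$

If $\ell_0<\ell_-$, then without conversation nobody ever tries $Y$.

**Proposition 2** *Let Assumptions 1–4 hold, and suppose that either*

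*(a) $\ell_0<\ell_-$; or*

*(b) $Z$ has only one state, private signals take finitely many values, and ties are broken in favor of $Z$.*

*There is $c>0$ such that, for all large $k$, some conversation structure of reach $k$ with one-bit messages makes the probability of a wrong herd at most $\exp(-cM^k)$ in every equilibrium. Hence the infimum $p_k$ of this probability, over structures of reach $k$ and their equilibria, satisfies*

$$\log(1/p_k)=\Theta(M^k).$$

The block tests of Section 2 cannot be used as they stand. After a long silence, $u$ is so unlikely that a rational individual would ignore $k$ high signals.

The remedy is to keep some good news in reserve. A fixed number of signals are condensed into a hidden bit. If the bit favors $Y$, an alarm is raised at a uniformly random date. Otherwise the block tests are run. The recipient of an alarm cannot tell which case he is in, so the alarm remains persuasive to the end. Only after the last test does society learn that no good news was being held back.

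The block test is the "tribes" function of Ben-Or and Linial (1990). Pooling an unpersuasive recommendation with a persuasive one is an idea from incentivized exploration (Kremer, Mansour and Perry (2014); Mansour, Slivkins and Syrgkanis (2020)). Here it has to work with all actions and payoffs public.

## 5 Unobserved Payoffs and Verbatim Communication

The failure of long-run efficiency, without a rate, requires neither rationality nor informative payoffs. It needs only a one-sided bound for one pair of states.

**Proposition 3** *Drop Assumptions 1–3 and let individuals follow arbitrary measurable decision rules. Let $n$ be a project, and let $\omega,\omega'$ be states such that:*

- *the payoff signals of $n$ have the same law in both states;*
- *those of each other project have mutually absolutely continuous laws;*
- *$F_\omega$ and $F_{\omega'}$ are mutually absolutely continuous, and $dF_{\omega'}/dF_\omega$ is bounded above.*

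*Suppose that for almost every value of $\xi$ the reach is finite, though it may depend on $\xi$. If a herd on $n$ has positive probability in $\omega$, then it has positive probability in $\omega'$.*

If $n$ is uniquely best in $\omega$ and inferior in $\omega'$, long-run efficiency is therefore impossible. Unobserved payoffs are the case in which the laws $G_n$ do not depend on the state. In that case, for rational individuals who do not converse, Chen (2026, Theorem 1) shows that one such pair of states prevents learning.

We can now say exactly when passing on signals word for word eradicates wrong cascades.

**Corollary** *Let Assumptions 1–3 hold, and let the laws $F_\omega$ be distinct. Individual $i$ learns a set $B_i\subseteq\{1,\ldots,i-1\}$ and the signals of its members. The sets $B_i$ are exogenous and mutually independent. Then any equilibrium is long-run efficient if and only if*

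$$\sum_i\Pr(|B_i|\ge m)=\infty\quad\text{for every } m .$$

*For a fixed network the condition is $\sup_i|B_i|=\infty$.*

Well-connected individuals may be arbitrarily rare, but there must be no ceiling on their connections. Acemoglu, Bimpikis and Ozdaglar (2014) find a related role for information hubs in a different model.

## 6 Conclusion

With bounded signals and noisy payoffs, conversation of bounded reach leaves a floor under the probability of a permanent mistake. In the models of Section 4, the logarithm of that floor is of exact order $-M^k$.

The matching construction uses designed messages that conceal their basis. We have not determined the best rate for verbatim networks, or for models outside Section 4. Nor does the lower bound cover Cao and Hirshleifer's variants with perfectly revealing payoffs or with costly relay of entire information sets.

## Appendix

We draw payoff signals in advance, so that the $j$th adopter of $n$ generates $e_{n,j}$. Let $\gamma$ and $\Delta$ be the smallest and largest gaps between distinct values $v_n(\theta_n)$. We use three standard facts.

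1. Given finitely many distinct distributions, there are estimators based on i.i.d. samples that almost surely identify the true one from some sample size onward.
2. *Harris's (1960) inequality.* If a random set includes each index independently, and $A_1,\ldots,A_m$ are decreasing events depending on finitely many indices, then $\Pr(\bigcap A_j)\ge\prod\Pr(A_j)$. Taking limits extends this to countably many events.
3. *Lévy's Borel–Cantelli lemma.* If $A_i\in\mathcal G_i$ for a filtration $(\mathcal G_i)$, then almost surely $A_i$ occurs infinitely often if and only if $\sum_i\Pr(A_i\mid\mathcal G_{i-1})=\infty$.

### A comparison inequality

A *$k$-local rule* maps a sequence of signals $x$ to a sequence of projects $a(x)$ by

$$a_i(x)=\phi_i(h,x),\qquad h=(a_1(x),\ldots,a_{i-1}(x)),$$

where $\phi_i(h,\cdot)$ is computed measurably by reading at most $k$ coordinates in turn. Let $I_i(h,x)$ be the set of coordinates read. Then

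$$x'=x\text{ on }I_i(h,x)\quad\Longrightarrow\quad I_i(h,x')=I_i(h,x)\ \text{ and }\ \phi_i(h,x')=\phi_i(h,x).\tag{1}$$

Call $i$ a *switch* if $i=1$ or $a_i\ne a_{i-1}$.

**Lemma 1** *Let $P,Q$ be probability measures with $Q\ll P$ and $0<L=dQ/dP\le M$. Fix a $k$-local rule and a set $H$ of project sequences, each with at most $s$ switches. Suppose $\pi=P^{\mathbb N}(a\in H)>0$. Then $Q^{\mathbb N}(a\in H)>0$. If also $L\ge\eta>0$, then*

$$Q^{\mathbb N}(a\in H)\ \ge\ \pi\,\eta^{sk}\exp\left(-\frac{(s+1)(M^k-1)}{\eta\,\pi}\right).$$

The counting in Step 3 below is in the spirit of Lovett, Wu and Zhang's (2020) bound on the useful rules of a decision list.

**Proof:** Assume $P\ne Q$, the other case being immediate.

*Step 1: A coupling.* Put $\tau=\int(L-1)_+\,dP=\int(1-L)_+\,dP>0$. Let $X_j$ have law $P$ and $U_j$ have law $\tau^{-1}(L-1)_+\,dP$, all independently. For $B\subseteq\mathbb N$, let $X^B$ equal $U$ on $B$ and $X$ elsewhere.

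Given $(X,U)$, include each $j$ in a random set $R$ independently with probability $q_j=(1-L(X_j))_+<1$. Since $\min(1,L)+(L-1)_+=L$, the sequence $X^R$ has law $Q^{\mathbb N}$. For finite $B$, write $q_B=\prod_{j\in B}q_j$.

*Step 2: Replacements that do no harm.* Let $\mathcal C(x)$ be the family of nonempty sets $B$ that are contained in the set read at one of the first $s+1$ switches of $a(x)$. Put

$$\mathcal B=\{B:\ B\in\mathcal C(X^B)\}.$$

This countable family of finite sets is determined by $(X,U)$. Let $K$ be the union of the sets read at the switches of $a(X)$. If $a(X)\in H$, then $|K|\le sk$.

We claim that if $a(X)\in H$, $R\cap K=\emptyset$, and $R$ contains no member of $\mathcal B$, then $a(X^R)=a(X)$.

Suppose not. Take the least $i$ such that $a_i(X^{B'})\ne a_i(X)$ for *some* $B'\subseteq R$. By minimality, all sequences $X^B$ with $B\subseteq R$ produce the same history $h$ before $i$. Let $B=B'\cap I_i(h,X^{B'})$. The sequences $X^B$ and $X^{B'}$ agree on $I_i(h,X^{B'})$, so (1) gives

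$$a_i(X^B)\ne a_i(X),\qquad \emptyset\ne B\subseteq I_i(h,X^B).$$

If $i$ were a switch of $a(X)$, then $I_i(h,X)\subseteq K$ would be disjoint from $B$, and (1) would give $a_i(X^B)=a_i(X)$. Hence $i\ge2$ and $a_i(X)=a_{i-1}(X)$.

It follows that $i$ is a switch of $a(X^B)$. It is among the first $s+1$, because $h$ has at most $s$ switches. Thus $B\in\mathcal B$ and $B\subseteq R$, a contradiction.

*Step 3: The weight of $\mathcal B$.* Let $S=\sum_{B\in\mathcal B}q_B$. For fixed finite $B$, the variable $q_B$ depends only on $(X_j)_{j\in B}$. It is therefore independent of $X^B$, and it has mean $\tau^{|B|}$. The law of $X^B$ has density at most $((M-1)/\tau)^{|B|}$ with respect to that of $X$. So

$$E\big[q_B\mathbf 1\{B\in\mathcal C(X^B)\}\big]\le(M-1)^{|B|}\Pr(B\in\mathcal C(X)).$$

For a finite set $I$, the binomial theorem gives $\sum_{\emptyset\neq B\subseteq I}(M-1)^{|B|}=M^{|I|}-1$. Summing over $B$, we obtain

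$$E[S]\le E\sum_{B\in\mathcal C(X)}(M-1)^{|B|}\le(s+1)(M^k-1).\tag{2}$$

*Step 4: Avoiding $\mathcal B$.* The events $\{j\notin R\}$ and $\{B\not\subseteq R\}$ are decreasing. By Step 2 and Harris's inequality, on $\{a(X)\in H\}$,

$$\Pr\big(a(X^R)=a(X)\mid X,U\big)\ge\prod_{j\in K}(1-q_j)\prod_{B\in\mathcal B}(1-q_B).\tag{3}$$

Every factor is positive, $K$ is finite, and $S<\infty$ almost surely by (2). The right side is therefore positive almost surely, which proves the first assertion.

If $L\ge\eta$, then $q_j\le1-\eta$, and so $-\log(1-q_B)\le q_B/(1-q_B)\le q_B/\eta$. The right side of (3) is then at least $\eta^{sk}e^{-S/\eta}$. Apply Jensen's inequality conditionally on $\{a(X)\in H\}$, and use $E[S\mid a(X)\in H]\le E[S]/\pi$ together with (2). ∎

### Proofs of the propositions

Let $\mathcal F_i$ be generated by $a_i$ and the public history before $i$. It is contained in Individual $i$'s information. Optimality thus gives the overturning principle of Smith and Sørensen (2000):

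$$E[v_n\mid\mathcal F_i]\ge E[v_{n'}\mid\mathcal F_i]\quad\text{on }\{a_i=n\},\text{ for every }n'.\tag{4}$$

Let $D$ be the number of individuals who do not choose $Z$.

**Lemma 2** *Under Assumptions 1 and 2, $\Pr_{\omega_0}(D>r)\to0$ as $r\to\infty$, uniformly over all conversation structures and equilibria.*

**Proof:** Fix $n\ne Z$. Let $T_j$ be the event that the estimator of fact 1, applied to $e_{n,1},\ldots,e_{n,j}$, reports the lowest state of $n$. Let

$$A=T_j\cap\{n\text{ is chosen more than }j\text{ times}\}.$$

Partition $A$ according to the index $i$ of the $(j+1)$st adopter of $n$. Each piece belongs to $\mathcal F_i$ and has $a_i=n$. By (4), $E[(v_n-v_Z)\mathbf 1_A]\ge0$.

When $\theta_n$ is lowest, $v_n-v_Z\le-\gamma$ by the definition of $Z$. Hence

$$\gamma\,\mu(\omega_0)\Pr\nolimits_{\omega_0}(A)\le\Delta\Pr(T_j,\ \theta_n\text{ not lowest}),$$

and so

$$\Pr\nolimits_{\omega_0}(n\text{ is chosen more than }j\text{ times})\le\Pr\nolimits_{\omega_0}(T_j^c)+\frac{\Delta\Pr(T_j,\ \theta_n\text{ not lowest})}{\gamma\,\mu(\omega_0)}.$$

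The right side depends on neither the conversation structure nor the equilibrium, and it tends to zero. Sum over $n\ne Z$. ∎

**Proof of Proposition 1:**

*(i)* Let $O_n$ be the event that $n$ is chosen infinitely often. On $O_n$ every $e_{n,j}$ becomes public, so $\theta_n$ agrees almost surely with an $\mathcal F_\infty$-measurable variable. Martingale convergence gives $E[v_n\mid\mathcal F_i]\to v_n$ almost surely on $O_n$.

On $O_n\cap O_{n'}$, (4) then yields $v_n=v_{n'}$, which Assumption 1 excludes for $n\ne n'$. Hence a herd forms almost surely. This argument places no restriction on reach. It also shows that

$$v_n\ge\min_{\theta_Z}v_Z(\theta_Z)\quad\text{almost surely on }O_n.\tag{5}$$

Suppose signals take finitely many values. After discarding null values, each has probability at least some $p_*>0$ in every state. Let $\mathcal G_i$ be generated by $\omega$, $\xi$, all the $e_{n,j}$, and $\sigma_1,\ldots,\sigma_i$. Whether $i$ is in a cascade is $\mathcal G_{i-1}$-measurable. If he is not, then $\Pr(a_i\ne a_{i-1}\mid\mathcal G_{i-1})\ge p_*$. There are almost surely finitely many switches, so by fact 3 only finitely many individuals are outside a cascade.

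*(ii)* By Lemma 2, fix $r$ such that $\Pr_{\omega_0}(D\le r)\ge3/4$ for all structures and equilibria. Let $\zeta$ consist of $\xi$, the whole sequence $(e_{Z,j})_j$, and $e_{n,1},\ldots,e_{n,r}$ for each $n\ne Z$. In each state, $\zeta$ is independent of the private signals.

No payoff signal outside $\zeta$ is seen before the $(r+1)$st choice of a project other than $Z$. Replacing those payoff signals by fixed values therefore leaves the event $\{D\le r\}$ unchanged. With this replacement made and $\zeta$ fixed, past choices determine the public history, so the equilibrium is a $k$-local rule. It is the same rule in both states.

Let $H$ consist of the sequences with at most $r$ entries other than $Z$. Each has at most $2r+1$ switches. Put

$$A=\{\zeta:\Pr\nolimits_{\omega_0}(D\le r\mid\zeta)\ge1/2\}.$$

Markov's inequality gives $\Pr_{\omega_0}(\zeta\in A)\ge1/2$.

Project $Z$ has the same state in $\omega_0$ and $\omega_1$. The density of the law of $\zeta$ in $\omega_1$ with respect to its law in $\omega_0$ is thus a finite product of positive payoff likelihood ratios. Its distribution does not depend on the conversation structure or the equilibrium. Choose $b>0$ such that this density is below $b$ with $\omega_0$-probability at most $1/4$. Then $\Pr_{\omega_1}(\zeta\in A)\ge b/4$.

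Applying Lemma 1 for each $\zeta\in A$ gives

$$\Pr\nolimits_{\omega_1}(D\le r)\ge\frac b8\,\eta^{(2r+1)k}\exp\left(-\frac{4(r+1)(M^k-1)}{\eta}\right).$$

If $M=1$, then $\eta=1$. If $M>1$, then $k\le M^k/\log M$. In either case the right side is at least $\exp(-CM^k)$ for a suitable $C$.

*(iii)* A finite public history is a function of $\xi$ and finitely many private and payoff signals. Its laws in the different states are therefore mutually absolutely continuous, and the posterior probability of $\omega_0$ is almost surely positive. By Lemma 2, a herd on $Z$ has probability one in $\omega_0$. ∎

**Proof of Proposition 2:** We first treat case (a). "Odds" means odds of $u$ against $d$, and $\Pr_u,\Pr_d$ condition on $\theta_Y$.

*Step 1: Thresholds.* Choose $z^*<v_Y(u)$ greater than every value of $v_Z$ that lies below $v_Y(u)$. Put $\ell_+=t(z^*)/\eta>\ell_-$.

Let $\bar z_j$ be the essential supremum, over one private signal, of the posterior mean of $v_Z$ given that signal and $e_{Z,1},\ldots,e_{Z,j}$. By Assumptions 2 and 3, $\bar z_j\to v_Z$ almost surely. Choose $N$ so that, with probability at least $1-e^{-M^k}$,

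$$\bar z_j\text{ lies strictly on the same side of }z^*\text{ as }v_Z\text{ for all }j\ge N.\tag{6}$$

The first $N$ individuals hear nothing informative. Afterwards, conversation ends for good if $\bar z_j>z^*$, where $j$ is the current number of adoptions of $Z$.

While conversation continues, each message recommends a project. Consider an individual's odds given the public history and his message, before he uses his own signal. If they are below $\ell_-$, he strictly prefers $Z$ whatever his signal. If they exceed $\ell_+$ and his posterior mean of $v_Z$ is at most $z^*$, he strictly prefers $Y$ whatever his signal. We will arrange that each recommendation meets the corresponding condition.

*Step 2: Keys and tests.* For $\lambda\in(0,1/2)$, a *$\lambda$-key* is a bit $W$, computed from finitely many signals about $Y$ and a coin, with

$$\Pr\nolimits_u(W=1)=\Pr\nolimits_d(W=0)=1-\lambda.$$

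To construct one, take a test with error probabilities $\alpha,\alpha'\le\lambda$ in states $u,d$. Follow it with probability $w=(1-2\lambda)/(1-\alpha-\alpha')$. Output $0$ with probability $\lambda-w\alpha$, and output $1$ with the remaining probability $\lambda-w\alpha'$.

Let $\beta\in(0,1]$ be a lower bound on $dG_Y(\cdot\mid u)/dG_Y(\cdot\mid d)$. Choose $\delta\in(0,1/2)$, then $\ell_*$, then $\varepsilon\in(0,1/2)$, such that

$$\frac{\beta(1-\delta)}{\delta}>1,\qquad\frac{\delta\,\ell_+}{1-\delta}<\ell_-,\qquad\ell_*=\min\{\ell_0,\ \beta\delta\ell_+,\ \beta\eta\ell_-\},\qquad\frac{\ell_*}{4\varepsilon}>\ell_+.\tag{7}$$

Let $\kappa$ signals suffice for either a $\delta$-key or an $\varepsilon$-key. None of these constants depends on $k$.

For $k\ge\kappa+2$, a *block* is a group of $k-1-\kappa$ signals about $Y$. It is *high* if each of them has $L\ge M(1-1/k)$. Let $h_u,h_d>0$ be the probabilities of this event in the two states. Then

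$$\Lambda:=h_u/h_d\ge M^{k-1-\kappa}/e.$$

Take any integer $J\ge\varepsilon/h_d$. A block *passes* if it is high and an independent coin with success probability $\varepsilon/(Jh_d)$ succeeds. It passes with probability $\varepsilon/J$ in state $d$ and $\Lambda\varepsilon/J$ in state $u$.

*Step 3: The messages.* Choose integers $s_\nu$ with $\sum_{\nu\ge1}(1-\delta)^{s_\nu}\le e^{-M^k}$. Round $\nu$ has three stages.

- *Waiting.* Individuals are told $Z$ until their signals suffice for one $\varepsilon$-key $W$, for $J$ blocks, and for $s_\nu$ $\delta$-keys, all on disjoint sets of signals.
- *Audit.* A hidden date $T$ is drawn uniformly from $\{1,\ldots,J\}$. The $j$th individual of this stage is told $Y$ if $W=1$ and $T=j$, or if $W=0$ and block $j$ passes. Call this an *alarm*. Otherwise he is told $Z$. The first alarm ends the audit. If all $J$ dates go by without one, the audit is *silent* and conversation ends for good.
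- *Trial.* After an alarm, each individual is told $Y$ if the public odds exceed $\ell_+$. Otherwise he is told $Y$ or $Z$ according as an unused $\delta$-key is $1$ or $0$. The first $Z$ ends the round. If a key is needed and none remains, conversation ends for good.

The stage and the odds are computed from the public history on the supposition that past choices equal past recommendations. Counting the recipient's own signal, the reach is at most $1+\kappa+(k-1-\kappa)=k$.

*Step 4: Recommendations are followed.* We argue by induction, showing also that every round begins with public odds $\ell\in[\ell_*,\ell_-)$. This holds for the first round, since the first $N$ individuals choose $Z$ regardless of their signals.

So long as recommendations have been followed, choices reveal only the recommendations. Unused signals then keep their original conditional distribution. Beliefs about $Z$ depend only on its payoffs and one's own signal, so the posterior mean of $v_Z$ is at most $z^*$ while conversation continues. Waiting individuals have odds $\ell$ and choose $Z$.

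In an audit, the probabilities of no alarm through date $j$ are

$$S_u(j)=(1-\varepsilon)(1-j/J)+\varepsilon(1-\Lambda\varepsilon/J)^j,$$

$$S_d(j)=\varepsilon(1-j/J)+(1-\varepsilon)(1-\varepsilon/J)^j.$$

Take $k$ large enough that $\Lambda\ge1$. Put $x=1-j/J$ and $y=(1-\varepsilon/J)^j\ge x$. Then

$$S_u(j)\le(1-\varepsilon)x+\varepsilon y\le\varepsilon x+(1-\varepsilon)y=S_d(j).$$

An individual told $Z$ thus has odds at most $\ell$, and he complies.

A first alarm at date $j$ has probability at least $(1-\varepsilon)/J$ in state $u$ and at most $2\varepsilon/J$ in state $d$. Its recipient has odds at least $\ell_*/(4\varepsilon)>\ell_+$, and he complies.

Each individual in a trial faces public odds above $\beta\ell_+$, because his predecessor's choice left odds above $\ell_+$ and one payoff has intervened. Suppose the odds are at most $\ell_+$. By (7), a key of $1$ raises them above $\ell_+$, and a key of $0$ lowers them into $[\beta\delta\ell_+,\ell_-)$. This completes the induction.

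*Step 5: The probability of error.* In either state a $\delta$-key is $0$ with probability at least $\delta$. The probability that some trial runs out of keys is therefore at most $\sum_\nu(1-\delta)^{s_\nu}\le e^{-M^k}$.

At the end of a silent audit the public odds are at most

$$\ell_-\frac{S_u(J)}{S_d(J)}\le\ell_-\frac{\varepsilon e^{-\varepsilon\Lambda}}{(1-\varepsilon)^2}\le2\ell_-e^{-\varepsilon\Lambda}.$$

A silent audit is a public event and occurs at most once. Hence the probability that it occurs and $\theta_Y=u$ is at most $2\ell_-e^{-\varepsilon\Lambda}$.

Suppose that neither of these two failures occurs and that (6) holds.

- If $v_Z>z^*$, then $Z$ is best, conversation never begins, and everyone chooses $Z$.
- If $v_Z<z^*$ and an audit is silent, then $\theta_Y=d$. Everyone thereafter chooses $Z$, which is best.
- If $v_Z<z^*$ and no audit is silent, then $Y$ is chosen infinitely often. By Proposition 1(i) and (5), almost surely there is a herd on $Y$ and $\theta_Y=u$, so $Y$ is best.

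A wrong herd thus has probability at most

$$2e^{-M^k}+2\ell_-\exp\left(-\varepsilon M^{k-1-\kappa}/e\right).$$

This is at most $\exp(-cM^k)$ for some $c>0$ and all large $k$.

*Case (b).* Omit the initial $N$ individuals and the trials. Whenever no round is in progress and the public odds are at most $\ell_-$, begin a waiting stage followed by an audit. At other times give no information. A silent audit again ends conversation.

Since ties go to $Z$, odds at most $\ell_-$ induce $Z$ for every signal. An unaided choice multiplies the odds by at least $\eta$, and a payoff multiplies them by at least $\beta$. Every round therefore begins with odds in $[\ell_*,\ell_-]$, and the analysis of audits is unchanged.

At odds above $\ell_-$, a signal with $L=M$ induces $Y$, and such a signal has positive probability. By fact 3, almost surely either an audit is silent or $Y$ is chosen infinitely often. The bound in Step 5 follows as before.

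In both cases Proposition 1(ii) gives $p_k\ge\mu(\omega_1)\exp(-CM^k)$, which proves the last assertion. ∎

By taking $J$ large, the public odds before the last date of an audit can be made at most $\exp(-c'M^k)$, for some $c'>0$ and all large $k$. An alarm at that date still raises them above $\ell_+$. This is the message, mentioned in the Introduction, whose likelihood ratio far exceeds $M^k$.

**Proof of Proposition 3:** Let $D_n$ count the individuals who do not choose $n$, and choose $r$ with $\Pr_\omega(D_n\le r)>0$. Define $\zeta$ as in the proof of Proposition 1(ii), with $n$ in place of $Z$. Its laws in $\omega$ and $\omega'$ are mutually absolutely continuous. The set of $\zeta$ with $\Pr_\omega(D_n\le r\mid\zeta)>0$ therefore has positive probability in both states.

For almost every such $\zeta$, behavior is a $k$-local rule for some finite $k$. The first assertion of Lemma 1 gives $\Pr_{\omega'}(D_n\le r\mid\zeta)>0$. Integrate over $\zeta$. ∎

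**Proof of the Corollary:** Include the sets $B_i$ in $\xi$. If the sum converges for some $m$, then $\sup_i|B_i|<\infty$ almost surely. By Lemma 2 and Proposition 3, a wrong herd on $Z$ has positive probability in $\omega_1$.

Conversely, suppose every sum diverges. From $m$ signals one can identify the state with error probability at most $\epsilon_m$, where $\epsilon_m\to0$. An individual with $|B_i|\ge m$ could choose the best project for that estimate, and so lose at most $\Delta\epsilon_m$ in expectation. A wrong choice loses at least $\gamma$. Optimality therefore gives

$$\Pr(a_i\text{ is wrong},\ |B_i|\ge m)\le(\Delta\epsilon_m/\gamma)\Pr(|B_i|\ge m).$$

Fix $N$ and $x>0$. Choose a finite set $I$ of indices above $N$ with $\sum_{i\in I}\Pr(|B_i|\ge m)\in[x,x+1]$. By independence, the probability that no $i\in I$ has $|B_i|\ge m$ is at most $e^{-x}$. Hence

$$\Pr(\text{everyone after }N\text{ is wrong})\le e^{-x}+(x+1)\Delta\epsilon_m/\gamma.$$

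Letting $m\to\infty$ and then $x\to\infty$ shows that wrong herds have probability zero. A herd forms almost surely by the proof of Proposition 1(i), so the outcome is long-run efficient. ∎
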